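# FedSR: Nearly Tight Synchronization Bounds for Reproducing FedAvg on Smooth Losses with Speculative Replay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Speculative methods for federated learning skip synchronizations while trying to keep the trajectory of federated averaging (FedAvg). We ask how many synchronizations are needed to reproduce that trajectory, on the same samples and to any prescribed accuracy. We consider smooth losses, full participation, independent samples that can be revisited, and a step size of at most the inverse smoothness. For convex losses and identically distributed clients, we show that $R$ rounds can be reproduced with logarithmically many synchronizations, at a logarithmic overhead in traffic and computation. For convex losses and arbitrary client data, $\tilde O(\sqrt R)$ synchronizations suffice for any number of local steps, at a polynomial overhead. Both bounds are cases of one formula in the heterogeneity and the negative curvature, which also covers non-convex losses. For two clients, high dimension, high accuracy and runs that are not too short, we prove this formula optimal up to logarithmic factors. The lower bound holds for all protocols whose messages have subexponential length in the dimension.**

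## I. Introduction

In federated learning (FL), clients train a shared model by alternating local steps with global averaging [1]. Each averaging step is a barrier at which everyone waits for the network. FedSU, proposed by Yu et al. [2], borrows speculative execution from processor design: it replaces some synchronized updates with predicted ones, aiming to preserve the parameter trajectory of FedAvg. Its experiments support this aim. Its theorem, however, bounds neither the communication nor the distance to the FedAvg trajectory.

This leaves a basic question: *how much synchronization does the FedAvg trajectory actually require?* Reproducing the trajectory is more demanding than matching a convergence rate. It also gives more, because the output is the model FedAvg would have produced, with the same implicit regularization.

Consider $R$ rounds of $H$ local steps with step size $\eta\le 1/L$, and let $T=HR$. Let the sample losses have curvature in $[-\ell,L]$, and let the Hessians of the clients' expected losses differ by at most $\tau$, where $\ell,\tau\le L$. For relative accuracy $\varepsilon$, put

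$$\Gamma=\eta\ell T+\log\frac T\varepsilon,\qquad \alpha=\min\{1,\eta H\tau\},\qquad K^*=\min\left\{R,\ \Gamma+\sqrt{\alpha R\Gamma}\right\}.\tag{1}$$

We propose *Federated Learning with Speculative Replay* (FedSR), and prove that it reproduces FedAvg with $O(K^*\log 2T)$ synchronizations. We also prove that $\Omega(K^*/\log 2T)$ are necessary for two clients, unless messages are exponentially long in the dimension. The lower bound assumes $\eta LT\ge1$, $\varepsilon\le cT^{-3}$ for an absolute constant $c$, and a large dimension.

Neither the smoothness $L$ nor the sampling noise appears in (1). Beyond logarithmic terms, only heterogeneity and negative curvature force clients to wait for one another. In particular, on convex losses with identically distributed data, even fully synchronous SGD ($H=1$) can be reproduced with $O(\log(T/\varepsilon))$ barriers instead of $T$.

These results reduce the number of synchronizations, not the volume of traffic. Sec. V accounts for the other costs.

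## II. Background

### A. Federated Learning Basics

There are $n\ge2$ clients. At step $t$, client $i$ draws a sample or mini-batch $\xi_{i,t}\sim\mathcal D_i$, independently of all other draws. The distribution $\mathcal D_i$ may be a data source or the uniform distribution on a local dataset. Write $F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi)$ for $x\in\mathbb R^d$.

The *local map* $U_{i,r}$ is the composition of the $H$ steps $x\mapsto x-\eta\nabla f(x;\xi_{i,t})$ of round $r$. From a public point $x_0$, FedAvg computes

$$x_r=\frac1n\sum_{i=1}^nU_{i,r}(x_{r-1}),\qquad r=1,\dots,R.\tag{2}$$

**Assumption 1. (Curvature)** *Each $f(\cdot;\xi)$ is differentiable, and both $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Here $0\le\ell\le L$ and $0<\eta\le1/L$.*

**Assumption 2. (Heterogeneity)** *Each $\nabla F_i-\nabla F_j$ is $\tau$-Lipschitz, where $0\le\tau\le L$.*

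**Assumption 3. (Initial Gradient)** *For every $i$, $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f(x_0;\xi)\|^2\le\sigma^2$.*

For convex losses, Assumption 2 always holds with $\tau=L$.

In one *synchronization*, all clients send a message to the server simultaneously, and the server replies. Between synchronizations, a client may compute freely on its own samples, including those of later rounds. For $0<\varepsilon\le1/3$, a protocol *$\varepsilon$-reproduces* FedAvg if the server outputs $\hat x_1,\dots,\hat x_R$ with

$$\mathbb E\max_r\|\hat x_r-x_r\|^2\le(\varepsilon\eta\sigma)^2,$$

where $x_r$ is computed on the same samples. The error is thus measured against the size of a single initial SGD step.

### B. Prior Arts and Their Limitations

One line of work saves rounds while matching an optimization guarantee. Local SGD [3] is an example. Variance reduction [4] gives logarithmic round counts for identically distributed data in suitable regimes [5], [6]. Under Hessian similarity [7], the round complexity of convex optimization scales with $\sqrt\tau$ [8], [9]. These methods change the iterates, and the multi-round lower bound in [8] restricts the vectors that clients may compute. The lower bound of [10] for homogeneous data does not apply here, because its oracle cannot revisit a sample.

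A second line preserves the iterates. Parareal [11] corrects a cheap time integrator with batched evaluations of an accurate one, and it has horizon-independent rates for certain linear diffusive problems [12]. Chebyshev approximation computes $T$ steps of a fixed symmetric linear contraction with $O(\sqrt{T\log(1/\varepsilon)})$ products [13]. SGD has been parallelized to first order [14] and on structured quadratics [15]. Parallel Newton and multigrid methods treat nonlinear recursions [16], [17]. These works do not determine the synchronization cost of a nonlinear stochastic run whose data are split among clients.

**Objective.** We seek matching upper and lower bounds on that cost.

## III. Motivation

### A. Variance Is Bounded by Contraction

Let $U$ be a random nonexpansive map, such as a local map on convex losses. For any $u,v$,

$$\operatorname{Var}\big(U(u)-U(v)\big)\le\|u-v\|^2-\big\|\mathbb E[U(u)-U(v)]\big\|^2,\tag{3}$$

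where $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$. So two identically distributed clients can react differently to a perturbation only to the extent that their mean map shrinks it. Along a trajectory, the right side of (3) telescopes. The total disagreement caused by a perturbation therefore does not grow with the number of rounds.

### B. Insight and Challenges

One client can thus serve as a draft model for the whole federation, in the spirit of speculative decoding [18]. It runs through all $R$ rounds alone. The others evaluate their updates along this draft in one batch, and the first client replays the run with their corrections.

**Challenges.** First, every replay uses the same samples, so we must check that their fluctuations still cancel. Second, heterogeneity adds a bias, which accumulates and calls for acceleration. Third, a composition of several gradient steps need not be a gradient step. Accelerated methods therefore do not apply directly to (2).

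## IV. Solution

FedSR has three modes, for increasing levels of heterogeneity. We describe them first and analyze them in Sec. IV-D.

### A. Replay with a Local Draft

Suppose we want the sequence $x_t=G_t(x_{t-1})$, and client 1, the *leader*, can evaluate draft maps $S_t$ alone. Given a guess $u^{k-1}$ for the whole sequence, one *sweep* computes

$$u^k_0=x_0,\qquad u^k_t=S_t(u^k_{t-1})+(G_t-S_t)(u^{k-1}_{t-1}).\tag{4}$$

This is the Parareal recursion [11]. Our contribution here is the choice of draft and its analysis. A sweep takes two synchronizations: one distributes the guess, and one collects all evaluations of $G_t$.

In the first mode, $G_r$ is the FedAvg map (2). The draft $S_r$ is the average of 40 independent copies of $U_{1,r}$, built from additional samples that the leader draws once.

### B. Accelerated Replay for Moderate Heterogeneity

Stack the local models as $X=(X^1,\dots,X^n)$, with $\|X\|^2=\frac1n\sum_i\|X^i\|^2$. Gradients are taken in this inner product. Let $\Pi$ be the orthogonal projection that replaces every component by the average. Put $\Pi_t=\Pi$ if $H$ divides $t$, and $\Pi_t=I$ otherwise. With $a=1+\eta\ell$, define

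$$\varphi_t(X)=\frac{\eta}{an}\sum_i\Big(f(X^i;\xi_{i,t})+\frac\ell2\|X^i\|^2\Big).$$

By Assumption 1, $\varphi_t$ is convex and 1-smooth. FedAvg becomes

$$X_0=(x_0,\dots,x_0),\qquad X_t=a\Pi_t\big(X_{t-1}-\nabla\varphi_t(X_{t-1})\big).\tag{5}$$

In particular, every step is $a$-Lipschitz.

The leader keeps two sequences $Y$ and $Z$, both initially equal to $X_0$ at all times. For parameters $p$ and $\theta$, an outer iteration approximates the solution of

$$\begin{aligned}Z^\circ_t&=(1-p)\,a\Pi_t\big(Z^\circ_{t-1}-\nabla\varphi_t(Y^\circ_{t-1})\big)+pZ_t,\qquad Z_0^\circ=X_0,\\Y^\circ&=(1-\theta)Y+\theta Z^\circ.\end{aligned}\tag{6}$$

It does so by running $O(\log2T)$ sweeps (4) from the guess $Z$, with

$$G_t(u)=(1-p)\,a\Pi_t\big(u-\nabla\varphi_t((1-\theta)Y_{t-1}+\theta u)\big)+pZ_t.\tag{7}$$

The draft $S_t$ is (7) with every $\xi_{i,t}$ replaced by the leader's sample $\xi_{1,t}$. If $Z'$ is the last sweep, the new state is $Z'$ together with $Y'=(1-\theta)Y+\theta Z'$. This outer loop adapts accelerated proximal and sliding schemes [9], [19], [20] to the space of trajectories.

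### C. Leaderless Replay for Arbitrary Heterogeneity

When no client resembles the others, we use the fact that averaging is itself a gradient step. With $Q=I-\Pi$, it is a unit step on $\frac12\|QX\|^2$.

Let $U_r$ apply $U_{i,r}$ to component $i$. The sequences $Y,Z$ are now indexed by rounds, with the same initialization as before. A sweep computes

$$\begin{aligned}g_r&=Q\big((1-p)Y_r+pZ_r\big),\\Z'_r&=(1-p)\,U_r(Z'_{r-1}-g_{r-1})+pZ_r,\qquad Z_0'=X_0,\\Y'&=(1-p)Y+pZ'.\end{aligned}\tag{8}$$

The first line takes one synchronization for all $r$ together. The other two lines are local.

### D. Convergence Analysis

We begin with the recursion (4). Let $(\mathcal F_t)$ be a filtration such that $G_t$ and $S_t$ are $\mathcal F_t$-measurable. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for the mean and variance given $\mathcal F_{t-1}$.

**Lemma 1. (Replay)** *Let $\lambda>0$ and $0\le\delta\le1/2$. For square-integrable $\mathcal F_{t-1}$-measurable $u,v$, put*

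$$\Delta=S_t(u)-S_t(v),\quad W=G_t(u)-G_t(v)-\Delta,\quad\Phi=\lambda^2\|u-v\|^2-\|\mathbb E_t\Delta\|^2.$$

*Suppose that, for all such $u,v$,*

$$\operatorname{Var}_t\Delta\le\frac{\Phi}{40},\qquad\|\mathbb E_tW\|\le\lambda\delta\|u-v\|,\qquad\operatorname{Var}_tW\le\frac{21}{40}\Phi+\lambda^2\delta\|u-v\|^2.\tag{9}$$

*Let $x$ and $u^0$ be adapted and square-integrable, with $u^0_0=x_0$. Then, with $w=\lambda^2(1+5\delta)$,*

$$\mathbb E\|u^k_t-x_t\|^2\le\Big(\frac34\Big)^k\sum_{s<t}w^{t-s}\,\mathbb E\|u^0_s-x_s\|^2\qquad(k\ge1).$$

*Proof.* By induction on $k$ and $t$, $u^k_t$ is $\mathcal F_t$-measurable. Hence (9) applies in every sweep, although the samples are reused.

Let $\Delta^k,W^k,\Phi^k$ correspond to the pair $(u^k_{t-1},x_{t-1})$, and let $e^k_t=u^k_t-x_t$. Note that $\Phi^k\ge0$ by (9). From (4), $e^k_t=\Delta^k+W^{k-1}$. Young's inequality gives

$$\|\mathbb E_te^k_t\|^2\le(1+\delta)\big(\lambda^2\|e^k_{t-1}\|^2-\Phi^k\big)+(1+\delta)\delta\lambda^2\|e^{k-1}_{t-1}\|^2$$

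and

$$\operatorname{Var}_te^k_t\le5\operatorname{Var}_t\Delta^k+\tfrac54\operatorname{Var}_tW^{k-1}\le\tfrac18\Phi^k+\tfrac{21}{32}\Phi^{k-1}+\tfrac54\lambda^2\delta\|e^{k-1}_{t-1}\|^2.$$

Define $\psi^k_t=\mathbb E\big[\frac78\Phi^k+4\lambda^2\delta\|e^k_{t-1}\|^2\big]$. Adding the two bounds and using $1+\delta+\frac54\le3$, we obtain

$$\mathbb E\|e^k_t\|^2+\psi^k_t\le w\,\mathbb E\|e^k_{t-1}\|^2+\tfrac34\psi^{k-1}_t.$$

Let $\Psi^k_t=\sum_{s=1}^tw^{-s}\psi^k_s$. Since $e^k_0=0$, telescoping yields

$$w^{-t}\,\mathbb E\|e^k_t\|^2+\Psi^k_t\le\tfrac34\Psi^{k-1}_t.$$

Iterating in $k$ and using $\psi^0_s\le w\,\mathbb E\|e^0_{s-1}\|^2$ proves the claim. □

The first mode treats local training as a black box.

**Theorem 1. (Similar Clients)** *Let the $U_{i,r}$ be independent random maps, and let the leader be able to draw independent copies of its own maps. Suppose that, for some $A\ge1$ and all $u,v$,*

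$$\mathbb E\|U_{i,r}(u)-U_{i,r}(v)\|^2\le A^2\|u-v\|^2,\qquad\mathbb E\|U_{i,r}(x_0)-x_0\|^2\le B^2.$$

*Suppose also that each $\mathbb EU_{i,r}-\mathbb EU_{1,r}$ is $\delta$-Lipschitz, with $\delta\le1/2$. Then the mode of Sec. IV-A attains $\mathbb E\max_r\|\hat x_r-x_r\|^2\le\varepsilon^2B^2$ with*

$$O\big(R\log A+R\delta+\log(R/\varepsilon)\big)$$

*synchronizations.*

*Proof.* Let $\mathcal F_r$ be generated by all maps and copies up to round $r$. We check (9) with $\lambda=A$. Put $e=u-v$ and $M_i=\mathbb E_r[U_{i,r}(u)-U_{i,r}(v)]$, so that $\Phi=A^2\|e\|^2-\|M_1\|^2$.

As in (3), each copy of the leader's map contributes variance at most $\Phi$. Hence $\operatorname{Var}_r\Delta\le\Phi/40$. Since $\|M_i-M_1\|\le\delta\|e\|$, we have $\|\mathbb E_rW\|\le\delta\|e\|$. Since also $\|M_i\|\le A\|e\|$, the variance of client $i$ is at most

$$A^2\|e\|^2-\|M_i\|^2\le\Phi+2A\delta\|e\|^2.$$

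By independence, $\operatorname{Var}_rW\le\Phi/40+(\Phi+2A\delta\|e\|^2)/n$. As $n\ge2$, (9) holds.

Start from $u^0_r=x_0$. Minkowski's inequality and induction give $\mathbb E\|x_r-x_0\|^2\le(rA^rB)^2$. Summing Lemma 1 over $r$, we get

$$\mathbb E\max_r\|u^k_r-x_r\|^2\le(3/4)^kR^4A^{2R}e^{5\delta R}B^2.$$

The stated number of sweeps makes this at most $\varepsilon^2B^2$. □

**Theorem 2. (Moderate Heterogeneity)** *Under Assumptions 1–3, FedAvg can be $\varepsilon$-reproduced with*

$$O\Big(\big(\Gamma+\sqrt{\eta\tau T\,\Gamma}\big)\log2T\Big)$$

*synchronizations and no additional samples.*

*Proof.* If $\Gamma>R$, run FedAvg itself. Otherwise use Sec. IV-B with

$$\theta=\frac{1}{40\sqrt{1+\eta\tau T/\Gamma}},\qquad\delta=\theta\eta\tau,\qquad p=3\delta.$$

For the analysis, put

$$\mu=\frac{\Gamma}{2T},\qquad\chi=(1-p)(1-\mu),\qquad b=1-\chi,\qquad\nu_t=\Big(\frac{1-\mu}{a^2}\Big)^t.$$

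Then $\mu\le1/2$, $b\ge\mu\ge1/(2T)$ and $\theta p\le\mu/2$.

Lower-case letters denote errors relative to (5), for example $z=Z-X$. Let $\|z\|_\nu^2=\sum_{t=0}^T\nu_t\|z_t\|^2$, and define

$$D_t(u)=\varphi_t(u)-\varphi_t(X_{t-1})-\langle\nabla\varphi_t(X_{t-1}),u-X_{t-1}\rangle,$$

$$\mathcal D(Y)=\sum_{t=1}^T\nu_{t-1}D_t(Y_{t-1}),\qquad V(Y,Z)=b\|z\|_\nu^2+\frac{2\chi}{\theta}\mathcal D(Y).$$

*Step 1: an exact outer iteration contracts $V$.* Fix $t$, drop the index $t-1$, and let $g=\nabla D_t(Y^\circ)$. The function $D_t$ is convex and 1-smooth, with minimum 0 at $X_{t-1}$. Therefore

$$\langle g,y^\circ\rangle\ge D_t(Y^\circ)+\tfrac12\|g\|^2,\qquad\langle g,y^\circ-y\rangle\ge D_t(Y^\circ)-D_t(Y).$$

Since $z^\circ=y^\circ+\frac{1-\theta}{\theta}(y^\circ-y)$, it follows that

$$\|z^\circ-g\|^2\le\|z^\circ\|^2-\frac2\theta\big(D_t(Y^\circ)-(1-\theta)D_t(Y)\big).$$

By (5), (6) and convexity of the squared norm,

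$$\|z^\circ_t\|^2\le(1-p)a^2\|z^\circ_{t-1}-g\|^2+p\|z_t\|^2.$$

Multiply by $\nu_t$, use $(1-p)a^2\nu_t=\chi\nu_{t-1}$, and sum over $t$. This gives

$$V(Y^\circ,Z^\circ)\le p\|z\|_\nu^2+(1-\theta)\frac{2\chi}{\theta}\mathcal D(Y)\le(1-\theta)V(Y,Z).\tag{10}$$

The last step holds because $(1-\theta)b-p=\mu(1-p)(1-\theta)-\theta p\ge0$.

*Step 2: replay solves the inner problem.* Let $\mathcal F_t$ be generated by the samples up to step $t$. The sequences $Y$ and $Z$ are adapted, by induction. We check (9) for (7) with $\lambda=(1-p)a$. For $e=u-v$, write

$$G_t(u)-G_t(v)=\lambda\Pi_t(e-g),\qquad\Delta=\lambda\Pi_t(e-\hat g).$$

Here $g$ and $\hat g$ are now gradient differences of convex 1-smooth functions at two points that differ by $\theta e$. Cocoercivity and Assumption 2 give

$$\|g\|^2\le\theta\langle g,e\rangle,\qquad\|\hat g\|^2\le\theta\langle\hat g,e\rangle,\qquad\|\mathbb E_t(g-\hat g)\|\le\delta\|e\|.$$

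With $h=\langle\mathbb E_t\hat g,e\rangle\ge0$, we have $\Phi\ge\lambda^2(2h-\|\mathbb E_t\hat g\|^2)\ge\lambda^2h$. Hence

$$\operatorname{Var}_t\Delta\le\theta\Phi,\qquad\operatorname{Var}_tW\le2\lambda^2\theta\big(2h+\delta\|e\|^2\big)\le4\theta\Phi+2\theta\lambda^2\delta\|e\|^2.$$

As $\theta\le1/40$, (9) holds.

Moreover, $w=a^2(1-3\delta)^2(1+5\delta)\le a^2$, so $\nu_tw^{t-s}\le\nu_s$ for $s<t$. After $k$ sweeps, Lemma 1 gives

$$\mathbb E\|Z'-Z^\circ\|_\nu^2\le T(3/4)^k\,\mathbb E\|Z-Z^\circ\|_\nu^2\le8T^2(3/4)^k\,\mathbb EV(Y,Z).\tag{11}$$

The second inequality uses (10), which bounds both $\|z\|_\nu^2$ and $\|z^\circ\|_\nu^2$ by $V(Y,Z)/b$.

*Step 3: combining the bounds.* Since $\|\nabla D_t\|^2\le2D_t$, the function $\sqrt{D_t}$ is $2^{-1/2}$-Lipschitz. Also $Y'-Y^\circ=\theta(Z'-Z^\circ)$. The triangle inequality therefore gives

$$\Big|\sqrt{V(Y',Z')}-\sqrt{V(Y^\circ,Z^\circ)}\Big|\le\sqrt{b+\chi\theta}\,\|Z'-Z^\circ\|_\nu\le\|Z'-Z^\circ\|_\nu.$$

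By (10) and (11), an outer iteration multiplies $\sqrt{\mathbb EV}$ by at most $\sqrt{1-\theta}+\sqrt8\,T(3/4)^{k/2}$. Since $1/\theta\le40\sqrt{1+T}$, some $k=O(\log2T)$ makes this factor at most $1-\theta/4$.

Induction on (5) gives $\mathbb E\|X_t-X_0\|^2\le(ta^t\eta\sigma)^2$, so initially $\mathbb EV\le T^3(\eta\sigma)^2/\theta$. At all times,

$$\max_t\|z_t\|^2\le\frac{V}{b\nu_T}\le2Te^{3\Gamma}V.$$

Thus $O(\Gamma/\theta)=O(\Gamma+\sqrt{\eta\tau T\Gamma})$ outer iterations suffice. The output $\hat x_r$ is the average of the components of $Z_{rH}$. □

The third mode needs neither gradients nor independence.

**Theorem 3. (Arbitrary Heterogeneity)** *Let the $U_{i,r}$ be arbitrary $A$-Lipschitz maps, with $A\ge1$. Put*

$$\Gamma'=R\log A+\log(R/\varepsilon),\qquad\bar B=\frac1R\sum_r\|U_r(X_0)-X_0\|.$$

*A deterministic protocol attains $\max_r\|\hat x_r-x_r\|\le\varepsilon\bar B$ with $O(\sqrt{R\Gamma'})$ synchronizations.*

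*Proof.* If $\Gamma'>R$, run (2). Otherwise use (8) with $p=\frac14\sqrt{\Gamma'/R}$. Put

$$\mu=2p^2,\qquad\chi=(1-p)(1-\mu),\qquad b=1-\chi,\qquad\nu_r=\big((1-\mu)/A^2\big)^r.$$

Errors are now taken relative to the models just before averaging, $X_r=U_r(X_{r-1}-QX_{r-1})$. Let $\hat g=g-QX=Q((1-p)y+pz)$.

The identity for the squared norm of a convex combination gives

$$\|z'_r\|^2\le(1-p)A^2\|z'_{r-1}-\hat g_{r-1}\|^2+p\|z_r\|^2-p\|z'_r-z_r\|^2.\tag{12}$$

At each index we have $pz'=y'-(1-p)y$ and $Q\hat g=\hat g$. Expanding the squares shows that

$$p\big(\|z'-\hat g\|^2-\|z'\|^2\big)=\|\hat g-Qy'\|^2-\|Qy'\|^2-(1-p)\big(\|\hat g-Qy\|^2-\|Qy\|^2\big).$$

Since $Qy'-\hat g=pQ(z'-z)$, we obtain

$$\|z'-\hat g\|^2\le\|z'\|^2+p\|z'-z\|^2-\frac1p\big(\|Qy'\|^2-(1-p)\|Qy\|^2\big).\tag{13}$$

Insert (13) into (12), multiply by $\nu_r$, and sum. The terms $\|z'-z\|^2$ have non-positive total weight and can be dropped. Also $(1-p)b-p=\mu(1-p)^2-p^2\ge0$. Hence each sweep multiplies

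$$V=b\sum_{r=0}^R\nu_r\|z_r\|^2+\frac\chi p\sum_{r=0}^{R-1}\nu_r\|Qy_r\|^2$$

by at most $1-p$.

Since $\|X_r-X_0\|\le A^rR\bar B$, initially $V\le R^3\bar B^2/p$. Using $b\ge p$ and $(1-\mu)^{-R}\le e^{\Gamma'/4}$, after $k$ sweeps we have

$$\max_r\|z_r\|^2\le(1-p)^k\,p^{-2}R^3A^{2R}e^{\Gamma'/4}\bar B^2.$$

So $k=O(\Gamma'/p)$ suffices. One last synchronization averages the components of each $Z_r$. □

**Corollary 1. (Synchronization Cost of FedAvg)** *Under Assumptions 1–3, FedAvg can be $\varepsilon$-reproduced with $O(K^*\log2T)$ synchronizations. If all $\mathcal D_i$ are equal, $O(\Gamma)$ suffice.*

*Proof.* The local maps are $A$-Lipschitz with $A=a^H$, and we may take $B=Ha^H\eta\sigma$, so that $\mathbb E\bar B^2\le B^2$. Apply Theorems 1 and 3 with accuracy $\varepsilon/(Ha^H)$. Theorem 1 with $\delta=0$ gives $O(\Gamma)$ for equal distributions. Theorem 3 gives $O(\sqrt{R\Gamma})$, which covers the case $\eta H\tau>1$. If $\eta H\tau\le1$, then $\eta\tau T=\alpha R$ and Theorem 2 applies. Finally, FedAvg itself uses $R$ synchronizations. □

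## V. Implementation

**Overview.** Each client fixes its sample sequence once and reuses it in every sweep. Only model-sized vectors are exchanged. The number of sweeps is set in advance from $\ell$, $\tau$ and $\varepsilon$.

**Complexity analysis.** Table I lists the cost of one sweep. For comparison, a complete FedAvg run costs each client $R$ vectors and $T$ gradients.

TABLE I: Cost of one sweep per client, up to constant factors.

| Mode | Vectors exchanged | Gradient evaluations |
|---|---|---|
| Sec. IV-A | $R$ | $T$ |
| Sec. IV-B | $T$ (leader: $nT$) | $T$ (leader: $nT$) |
| Sec. IV-C | $R$ | $T$ |

For convex losses and equal distributions, the total overhead is therefore $O(\log(T/\varepsilon))$, independently of $n$. The other two modes can have polynomial overhead. Traffic of order $R$ vectors is unavoidable in general. For $f(x;\xi)=\frac12\|x-\xi\|^2$, $\eta=1$ and Gaussian samples, the trajectory consists of $R$ independent Gaussian vectors.

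**Finite precision.** The theorems are stated for real vectors. Each protocol is a composition of Lipschitz operations, and neither their number nor their constants depend on $d$. With the other parameters fixed, clipping and rounding each message to $O(d\log d)$ bits therefore changes the output by an arbitrarily small amount, with arbitrarily high probability.

## VI. Optimality

We now compare FedSR with all possible protocols. They may be randomized, encode their messages in any way, and use unlimited computation.

**Theorem 4. (Lower Bound)** *Fix $n=2$ and parameters as in Assumptions 1 and 2, with $\eta LT\ge1$ and $\varepsilon\le e^{-64}T^{-3}$. There is $c_0>0$, depending on these parameters, such that the following holds for all large $d$.*

*Suppose a protocol uses messages of at most $e^{c_0d}$ bits. Suppose that, on every instance satisfying Assumptions 1–3, it outputs $\hat x_R$ with $\|\hat x_R-x_R\|\le2\varepsilon\eta\sigma$ with probability at least $3/4$. Then its worst-case number of synchronizations is at least*

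1. *$\frac1{16}\sqrt{\alpha R\Gamma}$, provided that $\Gamma\le\alpha R$;*
2. *$\min\{R,\ \Gamma/(8\log16T)\}$, even for identically distributed clients.*

*In particular, it is $\Omega(K^*/\log2T)$.*

By Markov's inequality, $\varepsilon$-reproduction implies this accuracy requirement. The proof hides an exponentially large pointer-chasing problem in the losses. Part 1 splits a chain between two clients as in [8].

### A. Pointer Chasing

The next lemma is a version of the argument of Nisan and Wigderson [21]. We include a proof for the form we need.

**Lemma 2.** *Let two clients have independent inputs. Let $\pi_1,\dots,\pi_k:[N]\to[N]$ be independent uniform functions, with the odd-indexed ones in client 1's input and the others in client 2's. Put $p_0=1$ and $p_j=\pi_j(p_{j-1})$. After $k-1$ synchronizations with $C$-bit messages, a list of $J$ values chosen by the server contains $p_k$ with probability at most*

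$$\frac JN+k\sqrt{\frac{k(2C+\log_2N)}{N}}.$$

*Proof.* Fix the protocol's coins. Let $\mathcal T_j$ consist of the client messages of the first $j$ synchronizations together with $p_1,\dots,p_j$. This is the transcript of a protocol in which the owner of $\pi_j$ also announces $p_j$ in synchronization $j$. Hence the two inputs are independent given $\mathcal T_j$.

Let $\gamma_j$ be the expected total variation distance between the law of $p_{j+1}$ given $\mathcal T_j$ and the uniform law. Then $\gamma_0=0$.

Let $m$ be the message sent by the owner of $\pi_{j+2}$ in synchronization $j+1$. For $q\in[N]$, let $h(q)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+2}(q)$ given $(\mathcal T_j,m)$. By conditional independence, $\gamma_{j+1}=\mathbb Eh(p_{j+1})$, and $p_{j+1}$ is independent of $m$ given $\mathcal T_j$. Therefore

$$\gamma_{j+1}\le\gamma_j+\frac1N\sum_q\mathbb Eh(q)\le\gamma_j+\sqrt{\frac{I(\pi_{j+2};\mathcal T_j,m)}{2N}}.$$

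The last step uses Pinsker's and Jensen's inequalities and the independence of the values $\pi_{j+2}(q)$. The mutual information is at most $k(2C+\log_2N)$. The list is a function of $\mathcal T_{k-1}$, so it contains $p_k$ with probability at most $J/N+\gamma_{k-1}$. □

### B. Embedding into Smooth Losses

Let $\mathcal W$ be the set of words over $[N]$ of length at most $R$. A tuple $\pi=(\pi_1,\dots,\pi_R)$ defines a graph on $\mathcal W$. It joins each word of length $j-1$, with last letter $q$, to its extension by $\pi_j(q)$. For the empty word we take $q=1$.

The edges with odd $j$ form a matching, and so do those with even $j$. Let $P_1$ and $P_2$ be the orthogonal projections of $\mathbb R^{\mathcal W}$ onto the span of the vectors $e_v-e_{v'}$, taken over the edges $\{v,v'\}$ of the respective matching. For either projection $P$, both $P$ and $I-P$ are nonexpansive in $\ell_1$.

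If $|\mathcal W|\le e^{\beta^2d/4}$, random sign vectors and Hoeffding's inequality provide unit vectors $\phi_v\in\mathbb R^d$ with $|\langle\phi_v,\phi_{v'}\rangle|\le\beta$ for $v\ne v'$. Fix them, and let $Es=\sum_vs_v\phi_v$. Then

$$|\langle Es,Es'\rangle-\langle s,s'\rangle|\le\beta\|s\|_1\|s'\|_1.\tag{14}$$

**Lemma 3.** *For each such $P$ and each $M>0$, there is a convex 1-smooth function $g_P$ on $\mathbb R^d$ with $\nabla g_P(0)=0$ and*

$$\|\nabla g_P(Es)-EPs\|\le M\sqrt{2\beta}\qquad\text{whenever }\|s\|_1\le M.$$

*Proof.* Let $\mathcal C=\{Es':Ps'=s',\ \|s'\|_1\le M\}$, and put $g_P(y)=\max_{u\in\mathcal C}\big(\langle u,y\rangle-\frac12\|u\|^2\big)$. Its gradient is the projection onto $\mathcal C$, which contains 0.

Let $Es'$ be the projection of $Es$. Since $EPs\in\mathcal C$, the projection inequality gives

$$\|Es'-EPs\|^2\le\langle E(I-P)s,\ E(s'-Ps)\rangle\le2\beta M^2.$$

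The last step uses (14) and $\langle(I-P)s,\,s'-Ps\rangle=0$. □

### C. Proof of Theorem 4

Take $M=a^T$ and $x_0=\phi_\emptyset$. Both instances below use losses of the form

$$f=\frac{a\kappa}{\eta}\,g-\frac\ell2\|\cdot\|^2,$$

where $0<\kappa\le1$ and $g$ is $g_{P_1}$, $g_{P_2}$ or their sum. A local step is then $x\mapsto a(x-\kappa\nabla g(x))$. We will choose $\kappa$ so that Assumption 1 holds. Since $\nabla f(0)=0$, Assumption 3 then holds with $\sigma=L$, and the permitted error is at most $2\varepsilon$.

The *ideal run* in $\mathbb R^{\mathcal W}$ starts at $e_\emptyset$ and uses $P$ in place of $\nabla g_P$. Each of its steps is $a$ times a symmetric stochastic matrix. Its iterates are thus nonnegative, with $\ell_1$-norm at most $M$. Its last iterate $s$ has at most $6^T$ nonzero entries.

True steps are $a$-Lipschitz. By Lemma 3, we can therefore choose $\beta>0$, independently of $N$, so that $\|x_R-Es\|\le\varepsilon$ and $\beta M<\varepsilon$. This permits $N=\lceil e^{2c_0d}\rceil$ for some $c_0>0$ and all large $d$.

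When the protocol succeeds, $|\langle\hat x_R,\phi_v\rangle-s_v|<4\varepsilon$ for every $v$. So the set $\{v:\langle\hat x_R,\phi_v\rangle\ge4\varepsilon\}$ has at most $6^T$ elements and contains every word with $s_v\ge8\varepsilon$.

Suppose that some word with $s_v\ge8\varepsilon$ always has $p_k$ as its $k$-th letter. Then the server can list $p_k$ among at most $6^T$ values with probability at least $3/4$. Messages have $O(\sqrt N)$ bits, so for large $d$ Lemma 2 forces at least $k$ synchronizations. It remains to find such words. We use

$$a^Te^{-\Gamma/4}\ge(\varepsilon/T)^{1/4}\ge32T\varepsilon,\qquad\Gamma\ge64+4\log T,\tag{15}$$

which follow from $a\ge e^{\eta\ell/2}$ and the bound on $\varepsilon$.

*Part 1.* Draw one uniform tuple $\pi$. Give client $i$ the fixed loss with $g=g_{P_i}$ and $\kappa=\eta\tau/a$. Assumption 1 holds since $\tau\le L$. Assumption 2 holds because each $\nabla g_P-\frac12I$ is $\frac12$-Lipschitz.

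Let $\alpha'=1-(1-\kappa)^H\ge1-e^{-\alpha/2}\ge\alpha/4$. An ideal round is $a^H\big(I-\frac{\alpha'}2(P_1+P_2)\big)$. Thus $a^{-T}s$ is the law after $R$ steps of a walk on the path

$$\emptyset,\ (p_1),\ (p_1,p_2),\ \dots,$$

which moves to each neighbor with probability $q=\alpha'/4\ge\alpha/16$. This walk is the corresponding lazy symmetric walk $\Sigma$ on $\mathbb Z$, folded about $-1/2$.

Put $h=\frac14\sqrt{qR\Gamma}$. Since $\Gamma\le\alpha R$, we have $h/R\le q$. Tilt the right and left step probabilities of $\Sigma$ to $q\pm h/R$. Then $\Sigma_R$ has mean $2h$ and variance at most $2qR$. By Chebyshev's inequality, $\Sigma_R\ge h$ has tilted probability at least $1-32/\Gamma\ge1/2$.

Bounding each step by its $\chi^2$ divergence, the relative entropy of the tilted path law is at most $2h^2/(qR)=\Gamma/8$. The data-processing inequality now gives, for the original walk,

$$\tfrac12\log\frac1{\Pr(\Sigma_R\ge h)}-\log2\le\frac\Gamma8,\qquad\text{so}\qquad\Pr(\Sigma_R\ge h)\ge\tfrac14e^{-\Gamma/4}.$$

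By (15), some word on the path of length at least $k=\lceil h\rceil$ has $s_v\ge a^Te^{-\Gamma/4}/(4R)\ge8\varepsilon$. Its $k$-th letter is $p_k$, and $k\ge\frac1{16}\sqrt{\alpha R\Gamma}$.

*Part 2.* Let every sample of either client be an independent uniform tuple $\pi$, with $g=g_{P_1}+g_{P_2}$ and $\kappa=1/(4T)$. The two distributions are equal. Assumption 1 holds because $2a\kappa/\eta\le1/(\eta T)\le L$. Put

$$k=\min\big\{R,\ \lfloor\Gamma/(4\log16T)\rfloor\big\}.$$

For $j\le k$, take as the $j$-th pointer function the $j$-th entry of the first sample of round $j$. Use client 1's sample for odd $j$ and client 2's for even $j$. These functions satisfy the hypotheses of Lemma 2.

To bound the mass at $v=(p_1,\dots,p_k)$, follow the designated edge in each of the first $k$ rounds, and stay in place at all other steps. Each move has weight $\kappa/2$, which averaging halves. Each stay has weight at least $1-\kappa$. Hence, by (15),

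$$s_v\ge a^T(\kappa/4)^k(1-\kappa)^T\ge\tfrac34a^Te^{-\Gamma/4}\ge8\varepsilon.$$

Again by (15), $\Gamma\ge4\log16T$, so $k\ge\min\{R,\Gamma/(8\log16T)\}$.

Finally, if $\Gamma\le\alpha R$, then $K^*\le2\sqrt{\alpha R\Gamma}$ and part 1 applies. Otherwise $K^*\le\min\{R,2\Gamma\}$ and part 2 applies. □

## VII. Conclusion

Under Assumptions 1–3, speculative replay reproduces FedAvg with $O(K^*\log2T)$ synchronizations. In the regime of Theorem 4, this is optimal up to logarithmic factors in $T$. For convex losses, the cost ranges from logarithmic for identically distributed clients to about $\sqrt R$ for arbitrary ones. Negative curvature adds a cost even when the distributions are identical. We leave open whether the optimal number of synchronizations can be reached with logarithmic overhead in both traffic and computation at every level of heterogeneity.
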